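\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\X{\mathcal{X}}
\def\T{\mathcal{T}}
\def\V{\mathcal{V}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\GG{\mathbb{G}}
\def\J{\mathcal{J}}
\def\DD{\widetilde{\mathcal{D}}}
\def\tD{\widetilde{D}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\JS{\mathrm{JS}}
\def\Lip{\mathrm{Lip}}
\def\id{\mathrm{id}}
\def\qh{\widehat{q}_\lambda}

\title{Scale-GAN without a Bias--Variance Trade-off:\\
Optimal Rates for Every Scaling and Regularization Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how data scaling and variance regularization affect the accuracy of Scale-GAN. The known Jensen--Shannon error bound contains a bias caused by the scaling and an additive term equal to the regularization parameter $\lambda$, and neither decreases with the sample size $n$. We remove both. For every continuous invertible augmentation, every Lipschitz bound on the discriminator and every $\lambda\ge0$, we construct networks that attain the minimax rate $n^{-2\beta/(2\beta+d)}$ for $\beta$-smooth densities, with a constant independent of all three choices. For spline discriminators constrained only in range and Lipschitz constant, we determine the exact worst-case rate over generator classes in dimension $d\ge3$. It has three regimes and deteriorates to $n^{-(\beta+1)/(\beta+d+1)}$ under strong scaling. Increasing $\lambda$ restores the minimax rate, so variance regularization can improve the accuracy by a power of $n$.
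\end{abstract}

\section{Introduction}

Generative adversarial networks (GANs) learn a distribution by playing a generator against a discriminator \citep{goodfellow}. Their training is commonly stabilized by augmenting the inputs of the discriminator and by penalizing its variation. Scale-GAN \citep{koike} does both: it multiplies real and generated samples by a random factor, and it penalizes the variance of the discriminator with a weight $\lambda$.

The statistical cost of these devices is less well understood. Building on \citet{puchkin}, \citet[Theorem~3]{koike} bound the Jensen--Shannon (JS) error of Scale-GAN by the sum of a bias term, a variance term and $\lambda$. Stronger scaling raises the first term and lowers the second, which suggests a trade-off. The bound does not give consistency when the scaling is strong relative to the Lipschitz bound $L$ on the discriminator. Nor does it give consistency for a fixed $\lambda>0$, although fixed values near $0.1$ work well in their experiments. Other related work, and the origins of our tools, are discussed in Section~\ref{app:related}.

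We ask which of these terms describe the estimator and which come from the analysis. Our results are as follows.
\begin{itemize}
\item The trade-off can be avoided. With suitable networks the error is $O(n^{-2\beta/(2\beta+d)}+\log(1/\delta)/n)$ with probability $1-\delta$, uniformly in the augmentation, $L$ and $\lambda$ (Theorem~\ref{thm:main}).
\item For spline discriminators constrained only in range and Lipschitz constant, we find the exact bias when $d\ge3$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It depends on the single number $(1+\lambda)L/\J$, where $\J$ is a Lipschitz constant of the inverse augmentation, and it is non-increasing in $\lambda$. The matching lower bound holds for a generator class that contains the true generator.
\item For much more general discriminator classes, fixed scaling and fixed $\lambda$ leave no non-vanishing error either (Theorem~\ref{thm:general}).
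\end{itemize}

\section{A Brief Survey of Scale-GAN}

Let $\X=[0,1]^d$ and let $\T$ be a compact subset of a Euclidean space. An \emph{invertible augmentation} is a continuous map $\X\times\T\ni(x,t)\mapsto S_tx\in\X$ that is injective in $x$. Data scaling is the case $S_tx=s_tx$ with $\T=[0,1]$ and $0<s_t\le1$.

For $i=1,\dots,n$, with $n\ge3$, take data $x_i\sim p_0$, latent variables $z_i$ uniform on $\X$, and intensities $t_i\sim\pi$, all independent. Up to an additive constant, the objective of Scale-GAN is
\begin{align}\label{eq:obj}
F_n(G,\tD)=\frac1n\sum_i\log\big(2\tD(S_{t_i}x_i,t_i)\big)
+\frac1n\sum_i\log\big(2-2\tD(S_{t_i}G(z_i),t_i)\big)
-\lambda\widetilde{\mathbb V}[\tD].
\end{align}
Here $\widetilde{\mathbb V}[\tD]$ is the average over $j$ of the empirical variance of the $n$ numbers $\tD(S_{t_j}x_i,t_j)$, $i=1,\dots,n$. Given classes $\G$ and $\DD$, let $\widehat G$ be any minimizer over $\G$ of
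\[
\Phi_n(G)=\sup_{\tD\in\DD}F_n(G,\tD).
\]
We write $q_G$ for the density of $G(z_1)$ and $\qh=q_{\widehat G}$. The loss is
$\JS(p,q)=\frac12\int\big(p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}\big)\le\log2$.

Let $\lfloor\sigma\rfloor$ be the largest integer strictly below $\sigma$. The H\"older norm $\|\cdot\|_{\mathcal H^\sigma}$ is the maximum of the sup norms of the derivatives of order at most $\lfloor\sigma\rfloor$ and the $(\sigma-\lfloor\sigma\rfloor)$-H\"older constants of those of top order. Let $\GG(H,\Lambda)$ be the set of bijections $G$ of $\X$ with
\[
\|G\|_{\mathcal H^{1+\beta}}\le H,\qquad \Lambda^{-2}I_d\preceq\nabla G^T\nabla G\preceq\Lambda^2I_d .
\]
The model of \citet{puchkin}, which \citet{koike} adopt, is $p_0=q_{G_0}$ with $G_0\in\GG(H_0,\Lambda_0)$.

\citet{koike} assume $\beta>2$, $1/s\in\mathcal H^\alpha$ with $\alpha>2$, and at most polynomial growth of $L\|s\|_{\mathcal H^1}$ in $n$. They obtain networks with the ReQU activation $y\mapsto[y]_+^2$ and $L$-Lipschitz discriminators for which, with probability $1-\delta$,
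\begin{align}\label{eq:known}
\JS(p_0,\qh)\lesssim{}&
\Big[\max_{G\in\G}\Big\|\frac{p_0}{p_0+q_G}\Big\|_{\mathcal H^\beta}-\frac{L}{8\sqrt d\,\|1/s\|_{\mathcal H^\alpha}}\Big]_+^2\nonumber\\
&+\Big(\frac{L^2}{\|1/s\|^2_{\mathcal H^\alpha}}+c\Big)\Big(\frac{\log n}{n}\Big)^{\frac{2\beta}{2\beta+d}}+\frac{\log(1/\delta)}n+\lambda .
\end{align}
They prove a similar bound for smooth invertible augmentations. The maximum in \eqref{eq:known} is at least $1/2$, so the first term is at least $1/16$ whenever $L\le2\sqrt d\,\|1/s\|_{\mathcal H^\alpha}$.

\section{Proposed Framework}

We keep the objective \eqref{eq:obj} and assume $\beta>1$ throughout. Unless stated otherwise, $c$, $C$, $n_0$ and the constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,H,\Lambda$. Norms and integrals are over $\X$. We write $\bar f=\int f$ and $f^\circ=f-\bar f$, and $\|f\|_\Lip$ is the Lipschitz seminorm. Set
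\begin{gather*}
K=\lceil n^{\frac1{2\beta+d}}\rceil,\qquad
\eps=n^{-\frac\beta{2\beta+d}},\qquad
\gamma=\frac{2\beta+d}{\beta+d+1}>1,\qquad
\omega=\begin{cases}n^{-1/2},&d=1,\\ (\log n/n)^{1/2},&d=2,\\ n^{-\frac{\beta+1}{2\beta+d}},&d\ge3,\end{cases}\\
\eps_\delta^2=\eps^2+\frac{\log(1/\delta)}n,\qquad
\omega_\delta=\omega+\sqrt{\frac{\log(1/\delta)}n}.
\end{gather*}
Note that $\eps\asymp K^{-\beta}\asymp(K^d/n)^{1/2}$ and $\eps_\delta/K\lesssim\omega_\delta$.

\subsection{Learning Algorithm}

Let $k=\lceil\beta\rceil+2$. Let $\V$ be the space of tensor-product splines on $\X$ of degree $k$ in each variable, with simple interior knots at the multiples of $1/K$. Its dimension is $(K+k)^d$. ReQU networks compute products and truncated powers exactly, so $\V$ is a class of such networks in which only the last layer is trained \citep[cf.][]{belomestny}.

As in the proof of \citet{koike}, the discriminator starts with a frozen subnetwork that undoes the augmentation. Lemma~\ref{lem:inverse} provides a ReQU network $\psi:\X\times\T\to\X$ and a number $0<\J<\infty$ with
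\begin{align}\label{eq:psi}
|\psi(S_tx,t)-x|\le1/n,\qquad\|\psi\|_\Lip\le\J .
\end{align}
If the inverse map $(S_tx,t)\mapsto x$ is Lipschitz, any of its Lipschitz constants can serve as $\J$. For $a>0$ and $b\ge0$, define
\begin{align*}
\F(a,b)&=\big\{f\in\V:\ \|f\|_\Lip\le a,\ \|f\|_\infty\le\tfrac12,\ b\|f^\circ\|_2^2\le\bar f^{\,2}\big\},\\
\DD(a,b)&=\big\{\tfrac12(1+f\circ\psi):\ f\in\F(a,b)\big\}.
\end{align*}
These discriminators take values in $[1/4,3/4]$, and they are $L$-Lipschitz when $a\le L/\J$.

The last constraint in $\F(a,b)$ is void when $b=0$. When $b>0$, a non-constant discriminator must carry a constant offset. The offset does not affect the Lipschitz constant, but the logarithmic loss charges for its square, so it acts like an additional variance penalty.

For the generators we need only the following condition, which does not limit their number of parameters.

\begin{assumption}\label{as:G}
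We have $G_0\in\GG(H,\Lambda)$. The class $\G\subset\GG(H,\Lambda)$ is compact in the sup norm and contains some $G_*$ with $\|G_*-G_0\|_\infty\le H\eps/K$ and $\|q_{G_*}-p_0\|_2\le H\eps$.
\end{assumption}

Lemma~\ref{lem:gen} verifies this condition for the ReQU class $\V^d\cap\GG(H,\Lambda)$.

\subsection{Theoretical Analysis}

We treat in turn i) the population bias of the regularization, ii) upper bounds on the estimation error, iii) matching lower bounds and iv) general discriminators. Examples follow. The proofs are in Section~\ref{app:proofs}.

\subsubsection{Bias induced by Variance Regularization}

Let $\Phi(q)$ be the supremum of the population version of \eqref{eq:obj} over all measurable discriminators with values in $(0,1)$, when the generator has density $q$.

\begin{theorem}\label{thm:pop}
For all densities $p_0,q$ on $\X$ and all $\lambda\ge0$,
\[
\frac{\JS(p_0,q)}{2(1+\lambda)}\le\Phi(q)\le2\,\JS(p_0,q).
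\]
\end{theorem}

Thus $p_0$ is the unique minimizer for every $\lambda$. The population bias, bounded by $O(\lambda^{1/(d+3)})$ in Theorem~2 of \citet{koike}, is zero. This elementary fact does not settle the finite-sample question, because the penalty flattens the objective by a factor of up to $1+\lambda$. We will show that it reduces the sampling noise by the same factor.

\subsubsection{Estimation Error Bound}

\begin{theorem}\label{thm:main}
Let $\beta>1$ and $H_0,\Lambda_0\ge1$. For every invertible augmentation, every $L>0$, every $\lambda\ge0$ and every $n$, there are ReQU network classes $\G$ and $\DD$ with the following properties. They have $O(n^{d/(2\beta+d)})$ trainable parameters, and all discriminators are $L$-Lipschitz. For every $G_0\in\GG(H_0,\Lambda_0)$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\JS(p_0,\qh)\le C\Big(n^{-\frac{2\beta}{2\beta+d}}+\frac{\log(1/\delta)}n\Big).
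\]
The constant $C$ depends only on $d,\beta,H_0,\Lambda_0$.
\end{theorem}

Compared with \eqref{eq:known}, the bias term, the term $\lambda$, the factor involving $L$ and the factor $\log n$ are all absent. The augmentation need not be smooth, and it may vary arbitrarily with $n$, as may $L$ and $\lambda$. Theorem~\ref{thm:main} is a special case of the next result.

\begin{theorem}\label{thm:upper}
Grant Assumption~\ref{as:G}, let $\DD=\DD(a,b)$, and put
\[
\kappa=1+\lambda+b,\qquad\ell=\kappa a,\qquad\delta_n=\exp\big(-c_0n^{\frac{2\beta}{2\beta+d}}\big),
\]
where $c_0>0$ is a suitable constant. Let $\delta\in(0,1)$, and suppose that $\delta\ge\delta_n$ or that $\kappa\min\{a,1\}\le2$. Then, with probability at least $1-\delta$,
\begin{align}\label{eq:upper}
\JS(p_0,\qh)\lesssim\eps_\delta^2+\min\Big\{\frac{\eps_\delta^2}\ell,\ \omega_\delta\Big\}^{\gamma}.
\end{align}
\end{theorem}

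The proof compares two estimates. The value of $\Phi_n$ at $G_*$ is at most of order $\min\{\eps_\delta^2/\kappa,\,a\omega_\delta\}$. At a generator whose density has $L^2$-distance $r\ge C\eps_\delta$ from $p_0$, it is at least of order $\min\{r^2/\kappa,\,ar^{2/\gamma}\}$. In the comparison, $a$ and $\kappa$ enter only through their product.

\begin{remark}
The event in Theorem~\ref{thm:upper} does not depend on $a$, $b$, $\lambda$, the augmentation or the $t_i$. All of these may therefore be chosen after seeing the data. For $\delta\ge\delta_n$, the single class $\DD(L/\J,\J/L)$ gives the bound of Theorem~\ref{thm:main} for all $\lambda\ge0$ at once.
\end{remark}

\subsubsection{Lower Bounds}

Write $\mathcal B(\ell)=\min\{\eps^2/\ell,\omega\}^\gamma$ for the bias term in \eqref{eq:upper}.

\begin{theorem}\label{thm:lower}
There are $H_*,n_0,c>0$, depending only on $d$ and $\beta$, such that the following hold for $n\ge n_0$ and every invertible augmentation.
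\begin{itemize}
\item[i)] There is a finite set $\G\subset\GG(H_*,2)$ such that every density estimator $\widehat q$ satisfies $\max_{G_0\in\G}\E\,\JS(p_0,\widehat q)\ge c\eps^2$.
\item[ii)] Let $d\ge3$, $G_0=\id$, $\DD=\DD(a,0)$ and $\ell=(1+\lambda)a$, and suppose $\mathcal B(\ell)\ge\eps^2$. There is a non-random compact class $\G\subset\GG(H_*,2)$ of ReQU networks, containing $G_0$, such that $\JS(p_0,\qh)\ge c\,\mathcal B(\ell)$ with probability at least $3/4$.
\end{itemize}
\end{theorem}

In ii), every generator other than $G_0$ carries a narrow spike, which a discriminator with a small Lipschitz constant can barely detect. One of these generators fits the sampling noise well enough to beat $G_0$ in spite of its spike.

Now take $d\ge3$, $H\ge H_*$, $\Lambda\ge2$, $b=0$ and $a=L/\J$, so that $\ell=(1+\lambda)L/\J$. Integrating \eqref{eq:upper} over $\delta\ge\delta_n$, and using $\JS\le\log2$ on the remaining event, gives $\E\,\JS(p_0,\qh)\lesssim\eps^2+\mathcal B(\ell)$. Together with Theorem~\ref{thm:lower}, this yields for $n\ge n_0$
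\begin{align}\label{eq:phase}
\sup_{(G_0,\G)}\E\,\JS(p_0,\qh)\asymp
\begin{cases}
n^{-\frac{2\beta}{2\beta+d}},&\ell\ge n^{-\frac{2\beta(\beta-1)}{(2\beta+d)^2}},\\[1mm]
\ell^{-\gamma}\,n^{-\frac{2\beta}{\beta+d+1}},&n^{-\frac{\beta-1}{2\beta+d}}\le\ell\le n^{-\frac{2\beta(\beta-1)}{(2\beta+d)^2}},\\[1mm]
n^{-\frac{\beta+1}{\beta+d+1}},&\ell\le n^{-\frac{\beta-1}{2\beta+d}},
\end{cases}
\end{align}
where the supremum is over the pairs satisfying Assumption~\ref{as:G}.

In particular, suppose $L/\J\le n^{-(\beta-1)/(2\beta+d)}$. Then there is a well-specified model whose risk has order $n^{-(\beta+1)/(\beta+d+1)}$ at $\lambda=0$. With the same networks, the risk is $O(n^{-2\beta/(2\beta+d)})$ for every $\lambda\ge\J/L$.

\begin{remark}
Formula \eqref{eq:phase} is a worst case over generator classes, at the resolution $K$ fixed above. A particular class may do better. For $d\le2$ we prove the bias term only as an upper bound.
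\end{remark}

\subsubsection{General Discriminators}

The discriminators in the next result may be fully trainable and may depend on $t$ in any way. They are not required to invert the augmentation, provided that the class contains $\DD(a,0)$.

\begin{theorem}\label{thm:general}
Grant Assumption~\ref{as:G}. Let $\DD\supset\DD(a,0)$ consist of continuous functions with values in $[1/4,3/4]$, and suppose it contains a sup-norm $1/n$-net of size $N$. For all $\lambda\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\JS(p_0,\qh)\lesssim(1+\lambda)\eta+(\eta/a)^\gamma,\qquad\eta=\eps_\delta^2+\frac{\log N}n .
\]
\end{theorem}

A network with $O(K^d)$ bounded parameters and a polynomially bounded Lipschitz constant in those parameters has $\log N=O(K^d\log n)$. For fixed $a$, $\lambda$ and $\delta$, its error is thus $O(\eps^2\log n)$.

\subsubsection{Examples of Invertible Data Augmentation}

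\begin{example}[Scaling]
If $1/s$ is Lipschitz, one may take $\J=\sqrt{d+1}\,\|1/s\|_{\mathcal H^1}$. Suppose $\lambda\le1$ and $L>2\sqrt d\,\|1/s\|_{\mathcal H^\alpha}$, as is necessary for \eqref{eq:known} to be small. Then $a=L/\J\ge1$, and Theorem~\ref{thm:upper} gives the error $O(\eps_\delta^2)$ for all $\delta$ already with $b=0$.
\end{example}

\begin{example}[Exponential schedule]
Let $s_t=e^{-Mt}$ with $M\ge1$, so that $\J=\sqrt{d+1}\,Me^M$. Fix $L$ and $\lambda$, and let $b=0$, $d\ge3$ and $M=\vartheta\log n$. By \eqref{eq:phase}, the worst-case rate is minimax for $\vartheta<2\beta(\beta-1)/(2\beta+d)^2$ and is slower by a power of $n$ above this threshold. Choosing $\lambda$ or $b$ at least $\J/L$ removes the loss for every $\vartheta$.
\end{example}

\begin{example}[Several augmentations]
A random choice among finitely many invertible augmentations is again one, with $\T$ a disjoint union. The bound of Theorem~\ref{thm:main} does not depend on how many are used.
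\end{example}

\section{Conclusions}

With suitable networks, neither invertible augmentation nor variance regularization changes the optimal rate of a GAN. When the Lipschitz constraint is the limiting factor, strong scaling creates a bias of the order given in \eqref{eq:phase}, and variance regularization counteracts it. These statements concern global solutions of the min-max problem; we have not analyzed the training dynamics.

\appendix

\section{Related Works}\label{app:related}

\subsection{Rates of Convergence}

The closest results are those of \citet{koike} and \citet{puchkin}. For $\beta>2$, the latter prove the rate $(\log n/n)^{2\beta/(2\beta+d)}$ for the vanilla GAN with a sufficiently large Lipschitz bound. They also prove the minimax lower bound, so Theorem~\ref{thm:lower}\,i) is not new in substance; we include its short proof to cover $\beta>1$. Likelihood-based transport estimators attain minimax rates in Hellinger distance \citep{wang}. Our contribution is the dependence on the augmentation, $L$ and $\lambda$.

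Up to a logarithm when $d=2$, the quantity $\omega$ is the minimax rate in Wasserstein distance \citep{nilesweed}. Interpolation between weak and strong distances for smooth densities appears in \citet{chae} and \citet{stephanovitch}. Our inequality \eqref{eq:GN} plays that role and is of Gagliardo--Nirenberg type.

\subsection{Regularized Discriminators and Proof Techniques}

\citet{qin} observed that a small Lipschitz constant makes GAN losses nearly linear. \citet{birrell} study divergences that interpolate between $f$-divergences and integral probability metrics. \citet{kunkel} bound the vanilla objective on both sides by quadratically penalized Wasserstein objectives, and \eqref{eq:up}--\eqref{eq:low} below follow the same idea. Second-moment constraints and penalties are known to produce $\chi^2$-type divergences \citep{mroueh,tseng}, and Theorem~\ref{thm:pop} is in that spirit.

The Fourier estimate in Lemma~\ref{lem:dev} follows the approach of \citet{bobkov}. Cancelling sampling noise by a linearized transport field, as we do in the lower bound, is an idea from optimal matching \citep{ambrosio}. The exponential moment argument for Theorem~\ref{thm:general} is the classical one for likelihood ratios \citep{wong}.

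\section{Supplementary of Proposed Framework}\label{app:proofs}

\subsection{Preliminaries}

Put $\Delta(p,q)=\int(p-q)^2/(p+q)$. Since $y^2\le(1+y)\log(1+y)+(1-y)\log(1-y)\le2y^2$ on $[-1,1]$, we have $\Delta/4\le\JS\le\Delta/2$.

For $G\in\GG(H,\Lambda)$, both $G$ and $G^{-1}$ are $\Lambda$-Lipschitz, and $q_G=|\det\nabla G|^{-1}\circ G^{-1}$. Hence $\Lambda^{-d}\le q_G\le\Lambda^d$, and the chain rule gives $\|q_G\|_{\mathcal H^\beta}\lesssim1$. Between two such densities,
\begin{align}\label{eq:JS}
\JS(p,q)\asymp\Delta(p,q)\asymp\|p-q\|_2^2 .
\end{align}

\paragraph{Splines.}
The knots divide $\X$ into $K^d$ \emph{cells} $I$. Let $\mathcal P$ be the space of polynomials of degree at most $k$ in each variable. If $g$ belongs to $\mathcal P$ on each cell, equivalence of norms on $\mathcal P$ gives
\begin{align}\label{eq:inv}
|I|\sup_Ig^2\lesssim\int_Ig^2,\qquad\|\nabla g\|_2\lesssim K\|g\|_2,
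\end{align}
with the gradient taken cell by cell. For $f\in\V$ it follows that
\begin{align}\label{eq:grad}
\|\nabla f\|_2\lesssim\min\{K\|f^\circ\|_2,\|f\|_\Lip\},\qquad
\frac{\|f\|_\Lip}n\lesssim\frac{K^{d/2}}n\|\nabla f\|_2=o(\eps/K)\,\|\nabla f\|_2 .
\end{align}

We use a standard quasi-interpolant $\Pi:C(\X)\to\V$ \citep[see][]{schumaker}. In one variable, take the B-splines with $(k+1)$-fold end knots. For each of them, interpolate $g$ by a polynomial at $k+1$ equispaced points, endpoints included, of one cell in its support. The corresponding B-spline coefficient of that polynomial is the coefficient of $\Pi g$. In $d$ variables, take the tensor product.

The operator $\Pi$ reproduces $\mathcal P$. In one variable it preserves the values at $0$ and $1$, so if $g$ is constant on a facet of $\X$, then $\Pi g=g$ there. On each cell, the derivatives of $\Pi g$ of order $j$ are bounded by $CK^j$ times the supremum of $|g|$ within distance $C/K$. Subtracting Taylor polynomials gives, for $\sigma\in\{\beta,\beta+1\}$ and integers $0\le j<\sigma$,
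\begin{align}\label{eq:Pi}
\|g-\Pi g\|_{C^j}\lesssim K^{j-\sigma}\|g\|_{\mathcal H^\sigma},\qquad
\|\Pi g\|_\Lip\lesssim\|g\|_\Lip,\qquad
\|\Pi g\|_{\mathcal H^\sigma}\lesssim\|g\|_{\mathcal H^\sigma}.
\end{align}
For the last bound, use the first one at pairs of points more than $1/K$ apart. At closer pairs, use that the derivatives of $\Pi g$ of order $\lfloor\sigma\rfloor+1$ are $O(K^{\lfloor\sigma\rfloor+1-\sigma}\|g\|_{\mathcal H^\sigma})$.

\paragraph{Construction of the networks.}

\begin{lemma}\label{lem:inverse}
There is a polynomial map $\psi:\X\times\T\to\X$, hence a ReQU network, that satisfies \eqref{eq:psi}. If $\phi:(S_tx,t)\mapsto x$ is $\J$-Lipschitz, then $\psi$ can be taken $\J$-Lipschitz.
\end{lemma}

\begin{proof}
The map $(x,t)\mapsto(S_tx,t)$ is continuous and injective on a compact set, so $\phi$ is continuous on its compact domain. Extend $\phi$ to the whole space by Tietze's theorem, or by Kirszbraun's theorem in the Lipschitz case. Compose with the nearest-point projection onto $\X$, mollify, and contract slightly towards the center of $\X$. The resulting smooth map is within $1/(2n)$ of $\phi$, and its values lie in a compact subset of the interior of $\X$. In the Lipschitz case its Lipschitz constant is strictly below $\J$. A close enough polynomial approximation in $C^1$, on a box containing $\X\times\T$, has all the required properties.
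\end{proof}

\begin{lemma}\label{lem:bij}
Let $Y$ be a closed axis-parallel cube and let $v:Y\to\mathbb R^d$ be $\frac12$-Lipschitz. If each $v_j$ vanishes on the two facets orthogonal to $e_j$, then $\id+v$ is a bijection of $Y$.
\end{lemma}

\begin{proof}
Injectivity is clear. The number $|v_j(x)|$ is at most half the distance from $x$ to either of these facets, so $\id+v$ maps $Y$ into $Y$. Given $y\in Y$, the contraction $x\mapsto\mathrm{proj}_Y(y-v(x))$ has a fixed point $x$. If the projection changed coordinate $j$, then $x$ would lie on a facet orthogonal to $e_j$. Then $v_j(x)=0$, and no change would be needed. Hence $x+v(x)=y$.
\end{proof}

\begin{lemma}\label{lem:gen}
There are $H$ and $n_0$, depending only on $d,\beta,H_0,\Lambda_0$, such that $\G=\V^d\cap\GG(H,2\Lambda_0)$ satisfies Assumption~\ref{as:G} with $\Lambda=2\Lambda_0$ for all $G_0\in\GG(H_0,\Lambda_0)$ and $n\ge n_0$.
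\end{lemma}

\begin{proof}
The class is closed and bounded in $\V^d$. Let $G_*=\Pi G_0$, componentwise. By \eqref{eq:Pi}, $\|G_*\|_{\mathcal H^{1+\beta}}\lesssim1$, $\|G_*-G_0\|_\infty\lesssim\eps/K$ and $\|\nabla G_*-\nabla G_0\|_\infty\lesssim\eps$. The last bound gives the condition on the singular values for large $n$.

The differential of $G_0$ maps the tangent cone of $\X$ at $z$ onto the one at $G_0(z)$. So $G_0$ preserves the number of coordinates lying in $\{0,1\}$. It therefore permutes the connected components of the set where this number is one, and thus it permutes the facets. If $G_{0,j}$ is constant on a facet, then $G_{*,j}=G_{0,j}$ there. Consequently Lemma~\ref{lem:bij} applies to $v=(G_*-G_0)\circ G_0^{-1}$ for large $n$, and $G_*=(\id+v)\circ G_0$ is a bijection of $\X$.

Finally, $q_{G_*}(G_*(z))=|\det\nabla G_*(z)|^{-1}=p_0(G_0(z))+O(\eps)=p_0(G_*(z))+O(\eps)$, since $p_0$ is Lipschitz.
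\end{proof}

\subsection{Proof of Theorem~\ref{thm:pop}}

Dropping the penalty and maximizing pointwise gives the upper bound. For the lower bound, choose $\tD(S_tx,t)=(1+f(x))/2$, where $f=\theta(p_0-q)/(p_0+q)$ with $0/0=0$, and $\theta=1/(2+2\lambda)$. As $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
\Phi(q)\ge\int f(p_0-q)-(1+\lambda)\int f^2(p_0+q)=\frac{\Delta(p_0,q)}{4(1+\lambda)}\ge\frac{\JS(p_0,q)}{2(1+\lambda)}.
\]
This proves the theorem.\qed

\subsection{A Uniform Deviation Inequality}

Divide each cell into $m^d$ congruent \emph{tiles} $R$, where $m$ is a large constant fixed below. For points $z_1,\dots,z_n$, let $N_R$ be the number of points in $R$, and let $\mu=n|R|\asymp n^{2\beta/(2\beta+d)}$. Call $R$ \emph{good} if $\mu/2\le N_R\le2\mu$, and \emph{bad} otherwise. Choose $c_0$ so that $\log(1/\delta_n)\le\mu/240$, and put
\[
\tau=0\quad\text{if }\delta\ge\delta_n,\qquad\tau=240\log(1/\delta)/n\quad\text{otherwise}.
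\]

For $G\in\GG(H,\Lambda)$, let $U_R(G)$ be the convex set of points of $\X$ within distance $(\Lambda\sqrt d+1)/K$ of the image of the center of $R$. It lies within distance $C/K$ of $G(z)$ for every $z\in R$. If $g$ belongs to $\mathcal P$ on each cell, a change of variables and \eqref{eq:inv} therefore give
\begin{align}\label{eq:max}
\sum_R|R|\sup_{U_R(G)}g^2\le\Lambda^d\int\sup_{|y-x|\le C/K}g(y)^2\,dx\lesssim\|g\|_2^2,
\end{align}
with a constant independent of $m$.

\begin{lemma}\label{lem:dev}
Let $m$ be a sufficiently large constant, let $n\ge n_0$, and let $z_1,\dots,z_n$ be i.i.d.\ uniform on $\X$. With probability at least $1-\delta/2$, the following hold for all $G\in\GG(H,\Lambda)$, all $y_i\in\X$ with $|y_i-G(z_i)|\le1/n$, and all $f\in\V$:
\begin{gather}
\Big|\frac1n\sum_if(y_i)-\int fq_G\Big|\lesssim\min\{\eps_\delta\|f\|_2,\ \omega_\delta\|f\|_\Lip\}+\tau\|f\|_\infty,\label{eq:lin}\\
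c\|f\|_2^2-\tau\|f\|_\infty^2\le\frac1n\sum_if(y_i)^2\le C\|f\|_2^2+\tau\|f\|_\infty^2 .\label{eq:quad}
\end{gather}
If $\tau=0$, all tiles are good on this event.
\end{lemma}

\begin{proof}
We use four events, each failing with probability at most $\delta/8$.

\emph{Step 1: the counts.} Define
\[
Y_R=\frac{(N_R-\mu)^2}\mu\mathbf 1_{\{R\text{ good}\}},\quad
Z_R=(N_R+\mu)\mathbf 1_{\{R\text{ bad}\}},\quad
\chi^2=\frac1n\sum_RY_R,\quad\widehat\tau=\frac1n\sum_RZ_R .
\]
Suppose first that the $N_R$ are independent Poisson variables of mean $\mu$, so that
\[
\Pr(|N_R-\mu|\ge y)\le2e^{-y^2/(2\mu+2y)}.
\]
We always have $Y_R\le\mu$, and on a bad tile $|N_R-\mu|\ge\max\{\mu/2,Z_R/5\}$. For $y>0$ this gives $\Pr(Y_R\ge y)\le2e^{-y/4}$ and $\Pr(Z_R\ge y)\le2e^{-\max\{y,\mu\}/30}$. Hence $\E e^{Y_R/8}\le3$ and $\E e^{Z_R/120}\le1+2e^{-\mu/60}$.

The actual counts have the Poisson law conditioned on $\sum_RN_R=n$, an event of probability at least $1/(e\sqrt n)$. Since $\mu$ grows as a power of $n$, for $n\ge n_0$ we get
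\[
\Pr(n\chi^2\ge y)\le e\sqrt n\,3^{(mK)^d}e^{-y/8},\qquad
\Pr(n\widehat\tau\ge y)\le2e\sqrt n\,e^{-y/120}.
\]
The first bound gives the event $\chi\lesssim\eps_\delta$. The second is at most $\frac18e^{-y/240}$ for $y\ge\mu$. Take $y=\max\{\mu,240\log(1/\delta)\}$ and note that $n\widehat\tau$ is either zero or at least $\mu$. This gives the event $\widehat\tau\le\tau$.

\emph{Step 2: the histogram.} Let $\widehat h=N_R/\mu$ on $R$, and let $w_n=\sup_{\|g\|_\Lip\le1}\int g(\widehat h-1)$. Let $(\varphi_j)_{j\in\mathbb N_0^d}$ be the orthonormal cosine basis of $L^2(\X)$. Since $\sum_j|j|^2\langle g,\varphi_j\rangle^2\le\|\nabla g\|_2^2$, we have $w_n^2\le\sum_{j\ne0}|j|^{-2}\langle\widehat h-1,\varphi_j\rangle^2$.

Let $\alpha_j$ be the squared norm of the projection of $\varphi_j$ onto the functions constant on tiles. Then $\E\langle\widehat h-1,\varphi_j\rangle^2\le\alpha_j/n$, $\alpha_j\le1$ and $\sum_j\alpha_j=(mK)^d$. Thus
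\[
\E w_n^2\le\frac1n\Big(\sum_{0<|j|\le K}|j|^{-2}+K^{-2}(mK)^d\Big)\lesssim\omega^2 .
\]
Changing one point changes $w_n$ by at most $\sqrt d/n$. McDiarmid's inequality gives the third event, $w_n\lesssim\omega_\delta$.

\emph{Step 3: fluctuations within tiles.} Let $f_R^G$ be the average of $f\circ G$ over $R$, and put
\[
\Xi(G,f)=\frac1n\sum_{R\text{ good}}\ \sum_{z_i\in R}\big(f(G(z_i))-f_R^G\big).
\]
Condition on the tile of each $z_i$. The summands are then independent and centered, with ranges $O(K^{-1}\sup_{U_R(G)}|\nabla f|)$. By \eqref{eq:max}, the squared ranges sum to $O(nK^{-2}\|\nabla f\|_2^2)$. For fixed $G$ and $f$, Hoeffding's inequality shows that $|\Xi(G,f)|\lesssim K^{-1}\|\nabla f\|_2\sqrt{y/n}$ with probability at least $1-2e^{-y}$.

The functional $\Xi(G,\cdot)$ is linear and vanishes on constants. The unit sphere of $\V$ modulo constants, for the norm $\|\nabla f\|_2$, has a $\frac12$-net of size at most $5^{\dim\V}$. A ball of $\mathcal H^{1+\beta}$ has sup-norm $\rho$-entropy $O(\rho^{-d/(1+\beta)})$ \citep{kolmogorov}, so $\GG(H,\Lambda)$ contains a $K^{-\beta-1}$-net of size $e^{O(K^d)}$. A union bound over both nets, with $y=CK^d+\log(16/\delta)$, gives the fourth event:
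\begin{align}\label{eq:Xi}
|\Xi(G,f)|\lesssim(\eps_\delta/K)\|\nabla f\|_2
\end{align}
for all $f\in\V$ and all $G$ in the net. For arbitrary $G$ with nearest net point $G'$, the Cauchy--Schwarz inequality and \eqref{eq:max} give
\[
|\Xi(G,f)-\Xi(G',f)|\le4K^{-\beta-1}\sum_R|R|\sup_{U_R(G')}|\nabla f|\lesssim(\eps/K)\|\nabla f\|_2 .
\]
Hence \eqref{eq:Xi} holds on all of $\GG(H,\Lambda)$.

\emph{Step 4: proof of \eqref{eq:lin}.} The left side of \eqref{eq:lin} is at most
\[
\frac{\|f\|_\Lip}n+|\Xi(G,f)|+2\widehat\tau\|f\|_\infty+\Big|\int(f\circ G)(\widehat h-1)\Big| .
\]
By \eqref{eq:grad} and \eqref{eq:Xi}, the first two terms are bounded by a constant times the minimum in \eqref{eq:lin}. The last term is at most $\Lambda w_n\|f\|_\Lip$. Separating good and bad tiles shows that it is also at most $\chi\|f\circ G\|_2+\widehat\tau\|f\|_\infty$, and $\|f\circ G\|_2\le\Lambda^{d/2}\|f\|_2$.

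\emph{Step 5: proof of \eqref{eq:quad}.} The upper bound follows from \eqref{eq:max} on good tiles and from $\widehat\tau\le\tau$ on bad ones. For the lower bound, let $z_i,z\in R$ and $n\ge mK$. Then
\[
|f(y_i)-f(G(z))|\le o_R:=\frac{\Lambda\sqrt d+1}{mK}\sup_{U_R(G)}|\nabla f|,
\]
so $f(y_i)^2\ge\frac12f(G(z))^2-o_R^2$. Average over $z\in R$ and use $N_R\ge\mu/2$ on good tiles. The bad tiles have total volume at most $\tau$, so
\[
\frac1n\sum_if(y_i)^2\ge\frac14\|f\circ G\|_2^2-\frac\tau4\|f\|_\infty^2-\frac12\sum_R|R|o_R^2 .
\]
The first term is at least $\Lambda^{-d}\|f\|_2^2/4$. By \eqref{eq:max} and \eqref{eq:inv}, the last sum is at most $Cm^{-2}\|f\|_2^2$ with $C$ independent of $m$. It remains to take $m$ large.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:upper}}

Since $\JS\le\log2$, we may assume that $n\ge n_0$ and that $\eps_\delta$ is below a small constant. Then $\tau\lesssim\eps_\delta^2$ is small as well. Let $\Omega_\delta$ be the event that Lemma~\ref{lem:dev} holds for both uniform samples $(z_i)$ and $(G_0^{-1}(x_i))$. It has probability at least $1-\delta$. Write
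\[
P_nf=\frac1n\sum_if(\psi(S_{t_i}x_i,t_i)),\quad
Q_n^Gf=\frac1n\sum_if(\psi(S_{t_i}G(z_i),t_i)),\quad
V_nf=\widetilde{\mathbb V}[f\circ\psi].
\]
By \eqref{eq:psi}, Lemma~\ref{lem:dev} applies to $P_n$, to $Q_n^G$, and to each of the $n$ empirical variances in $V_n$. For $\tD=(1+f\circ\psi)/2$, the objective is
\[
F_n(G,f)=P_n\log(1+f)+Q_n^G\log(1-f)-\tfrac\lambda4V_nf .
\]
The inequalities $y-y^2\le\log(1+y)\le y-y^2/3$ for $|y|\le1/2$ give
\begin{align}
F_n(G,f)&\le(P_n-Q_n^G)f^\circ-\tfrac13P_nf^2-\tfrac\lambda4V_nf,\label{eq:up}\\
F_n(G,f)&\ge(P_n-Q_n^G)f^\circ-P_nf^2-Q_n^Gf^2-\tfrac\lambda4V_nf.\label{eq:low}
\end{align}

\begin{lemma}\label{lem:noise}
Under the hypotheses of Theorem~\ref{thm:upper}, on $\Omega_\delta$ we have $\Phi_n(G_*)\lesssim\min\{\eps_\delta^2/\kappa,\,a\omega_\delta\}$.
\end{lemma}

\begin{proof}
Let $f\in\F(a,b)$ and $a_1=\min\{a,1\}$. The oscillation of $f$ is $O(a_1)$. By \eqref{eq:quad}, the smallness of $\tau$, and the constraint $\bar f^{\,2}\ge b\|f^\circ\|_2^2$,
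\[
P_nf^2\ge c(\bar f^{\,2}+\|f^\circ\|_2^2)-C\tau(\bar f^{\,2}+a_1^2)\ge\tfrac c2(1+b)\|f^\circ\|_2^2-C\tau a_1^2 .
\]
Applying \eqref{eq:quad} to $f$ minus each empirical mean gives $V_nf\ge c\|f^\circ\|_2^2-C\tau a_1^2$. So \eqref{eq:up} implies, for every map $G:\X\to\X$,
\begin{align}\label{eq:curv}
F_n(G,f)\le(P_n-Q_n^G)f^\circ-c\kappa\|f^\circ\|_2^2+C\kappa\tau a_1^2 .
\end{align}
We have $\int f^\circ(p_0-q_{G_*})=\int(f\circ G_0-f\circ G_*)$. By Assumption~\ref{as:G}, this is at most $H\min\{\eps\|f^\circ\|_2,\,a\eps/K\}$. With \eqref{eq:lin} we obtain
\[
(P_n-Q_n^{G_*})f^\circ\lesssim\min\{\eps_\delta\|f^\circ\|_2,\,a\omega_\delta\}+\tau a_1 .
\]
Insert this in \eqref{eq:curv} and maximize over $\|f^\circ\|_2$:
\[
\Phi_n(G_*)\lesssim\min\{\eps_\delta^2/\kappa,\,a\omega_\delta\}+\tau a_1(1+\kappa a_1).
\]
If $\delta\ge\delta_n$, the last term is zero. Otherwise $\kappa a_1\le2$, so $a_1\le\min\{2/\kappa,a\}$. As $\tau\lesssim\min\{\eps_\delta^2,\omega_\delta\}$, the last term is then absorbed by the first.
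\end{proof}

\begin{lemma}\label{lem:signal}
There is a constant $C_1$ such that the following holds on $\Omega_\delta$, for all $a,b,\lambda$ and all $\DD\supset\DD(a,b)$. If $G\in\GG(H,\Lambda)$ and $r=\|p_0-q_G\|_2\ge C_1\eps_\delta$, then $\Phi_n(G)\gtrsim\min\{r^2/\kappa,\,ar^{2/\gamma}\}$.
\end{lemma}

\begin{proof}
Let $u=p_0-q_G$, so that $\bar u=0$ and $\|u\|_{\mathcal H^\beta}\lesssim1$. Given $x\in\X$ and $0<\rho\le1$, take a cube of side $\rho$ in $\X$ that contains $x$. On this cube, $u$ differs from its Taylor polynomial at $x$ by $O(\rho^\beta)$. Equivalence of norms for polynomials gives $\rho|\nabla u(x)|\lesssim\rho^{-d/2}r+\rho^\beta$. Since $r\lesssim1$, we may choose $\rho\asymp r^{2/(2\beta+d)}$, and then
\begin{align}\label{eq:GN}
\|u\|_\Lip\lesssim r^{\frac{2(\beta-1)}{2\beta+d}}=r^{2-2/\gamma}.
\end{align}
Let $g=(\Pi u)^\circ$. By \eqref{eq:Pi}, $\|g-u\|_\infty\lesssim\eps$. For large $C_1$ it follows that
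\[
\int gu\ge\tfrac34r^2,\qquad\|g\|_2\le2r,\qquad\|g\|_\infty\lesssim1,\qquad\|g\|_\Lip\lesssim r^{2-2/\gamma}.
\]
Take
\[
f=\theta\big(g+\sqrt b\,\|g\|_2\big),\qquad\theta=c_1\min\{1/\kappa,\ ar^{2/\gamma-2}\}.
\]
Then $\|f\|_\Lip\lesssim c_1a$, $\|f\|_\infty\lesssim c_1(1+\sqrt b)/\kappa\lesssim c_1$, and $\bar f^{\,2}=b\|f^\circ\|_2^2$. Hence $f\in\F(a,b)$ for a small constant $c_1$.

Since $\tau\lesssim r^2/C_1^2$, inequality \eqref{eq:lin} gives $(P_n-Q_n^G)g\ge\frac34r^2-C\eps_\delta r-C\tau\ge r^2/2$ for large $C_1$. By \eqref{eq:quad}, each of $P_ng^2$, $Q_n^Gg^2$ and $V_ng$ is $O(r^2)$. Now \eqref{eq:low} yields
\[
F_n(G,f)\ge\tfrac12\theta r^2-C\kappa\theta^2r^2\ge\tfrac14\theta r^2,
\]
after decreasing $c_1$ if necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on $\Omega_\delta$ and let $r=\|p_0-\qh\|_2$. If $r\ge C_1\eps_\delta$, then $\Phi_n(\widehat G)\le\Phi_n(G_*)$ and the two lemmas give
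\[
\min\{r^2,\ \ell r^{2/\gamma}\}\lesssim\min\{\eps_\delta^2,\ \ell\omega_\delta\}.
\]
So in all cases $r^2\lesssim\eps_\delta^2$ or $r^2\lesssim\min\{\eps_\delta^2/\ell,\omega_\delta\}^\gamma$. Apply \eqref{eq:JS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\G$ from Lemma~\ref{lem:gen}; it contains $\id$, so it is non-empty for every $n$. Take $\DD=\DD(a,b)$ with
\[
a=\min\Big\{\frac L\J,\ \frac1{1+\lambda}\Big\},\qquad b=\frac1a .
\]
The discriminators are $L$-Lipschitz, and $\ell=\kappa a=1+(1+\lambda)a\in[1,2]$. Theorem~\ref{thm:upper} therefore applies for every $\delta$. It gives $\JS(p_0,\qh)\lesssim\eps_\delta^2+\eps_\delta^{2\gamma}\lesssim\eps_\delta^2$, because $\gamma>1$ and $\eps_\delta\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Here constants depend only on $d$ and $\beta$. Let $\zeta(z)=\prod_j(4[z_j]_+[1-z_j]_+)^{2k}$, and let $\zeta_I$ be its rescaled copy supported on the cell $I$. These functions are ReQU networks of class $C^{2k-1}$.

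We use the following fact, which is proved like the last bound in \eqref{eq:Pi}. If $\rho\le1$ and the derivatives of $v$ of each order $j\le\lceil\beta\rceil+1$ are continuous and bounded by $A\rho^{\beta+1-j}$, then $\|v\|_{\mathcal H^{1+\beta}}\lesssim A$.

\subsubsection*{Part i)}

For $\sigma\in\{0,1\}^{K^d}$, let $G_\sigma=\id+K^{-\beta-1}\sum_I\sigma_I\zeta_Ie_1$. By Lemma~\ref{lem:bij}, for large $n$ and $H_*$ this map belongs to $\GG(H_*,2)$ and preserves every cell. Its density is $1+O(\eps)$, and on $I$ it depends only on $\sigma_I$.

Changing $\sigma_I$ changes the density by $K^{-\beta-1}\int|\partial_1\zeta_I|\asymp\eps K^{-d}$ in $L^1$. The Kullback--Leibler divergence between the two laws of the sample is $O(n\eps^2K^{-d})=O(1)$. Assouad's lemma \citep[Theorem~2.12]{tsybakov} states that, under such a bound, every estimator of $\sigma$ has worst-case expected Hamming error at least $cK^d$. Hence $\max_\sigma\E\|\widehat q-q_{G_\sigma}\|_1\gtrsim\eps$. The variables $z_i,t_i$ have a known law and do not affect this argument. Pinsker's inequality $\JS(p,q)\ge\|p-q\|_1^2/8$ completes the proof.\qed

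\subsubsection*{Part ii)}

Now $\omega\asymp\eps/K$ and $\kappa=1+\lambda$. Put
\[
\mathcal E=\min\{\eps^2/\kappa,\ a\omega\},\qquad\text{so that}\qquad\mathcal B(\ell)=(\mathcal E/a)^\gamma .
\]
We work on $\Omega_{1/10}$, defined with $(H,\Lambda)=(1,2)$. For large $n$ we have $\tau=0$. Thus all tiles are good for $(z_i)$, and \eqref{eq:curv} holds without its last term.

Lower Riemann sums of $\zeta g^2$ converge uniformly over the unit sphere of $\mathcal P$. We may therefore take the constant $m$ so large that, when all tiles are good,
\begin{align}\label{eq:gram}
\frac1n\sum_i\zeta_I(z_i)g(z_i)^2\ge\frac12\sum_{R\subset I}|R|\inf_R\zeta_Ig^2\gtrsim\int_Ig^2\qquad\text{for all $I$ and all }g\in\mathcal P .
\end{align}
Write $\nu(f)=n^{-1}\sum_i(f(x_i)-f(z_i))$.

\paragraph{Step 1: the value at the true generator.}
Choose $\asymp K^d$ interior B-splines $B_j\in\V$ with disjoint supports. They are translates of one another, with $0\le B_j\le1$ and $\|B_j\|_\Lip\lesssim K$. Put $\xi_j=\nu(B_j)$. Then $\E\xi_j^2\asymp K^{-d}/n$, and $\E\xi_j^4\lesssim(K^{-d}/n)^2$ because $K^d\lesssim n$. By H\"older's inequality,
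\[
\E|\xi_j|\ge(\E\xi_j^2)^{3/2}(\E\xi_j^4)^{-1/2}\gtrsim(K^{-d}/n)^{1/2}.
\]
So $\sum_j|\xi_j|$ has mean at least $c\eps$. Changing one point changes this sum by at most $2/n$, and $n\eps^2\to\infty$. By McDiarmid's inequality, $\sum_j|\xi_j|\gtrsim\eps$ with probability $1-o(1)$.

Take $f=\theta\sum_j\mathrm{sign}(\xi_j)B_j$ with $\theta=c_2\min\{\eps/\kappa,a/K\}$. For small $c_2$ we have $f\in\F(a,0)$, and \eqref{eq:low} and \eqref{eq:psi} give
\begin{align}\label{eq:true}
\Phi_n(\id)\ge\theta(c\eps-CK/n)-2\kappa\theta^2\ge c_3\mathcal E .
\end{align}

\paragraph{Step 2: the generator class.}
Let $A\ge1$ be a constant, to be fixed in Step~4. Let $h$ be the largest multiple of $1/K$ with
\[
h^{\beta+d+1}\le\mathcal E/(Aa).
\]
Since $\eps^{2/\gamma}\le\mathcal E/a\le\omega$, we have $h\to0$ and $Kh\to\infty$, uniformly in $a$ and $\lambda$. Hence $h^{2\beta+d}\asymp A^{-\gamma}\mathcal B(\ell)$. Define the spike $w(z)=h^{\beta+1}\zeta(z/h)e_1$ and the classes
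\[
\G_1=\Big\{\id+v+w:\ v=\sum_I\zeta_Ig_I,\ g_I\in\mathcal P^d,\ \sup_I|g_I|\le A\omega\Big\},\qquad\G=\G_1\cup\{\id\}.
\]
The fields $v+w$ have $\mathcal H^{1+\beta}$-norm $O(A)$ and Lipschitz constant $O(A\eps+h^\beta)=o(1)$. They vanish on the boundaries of $\X$ and of $Y=[0,h]^d$. By Lemma~\ref{lem:bij}, each $G\in\G_1$ is a bijection of both cubes. So $\G$ is a compact subset of $\GG(H_*,2)$ with $H_*=CA$.

For $G\in\G_1$ and large $n$,
\[
h^{1+d/2}\|q_G-1\|_2\ge\int_Y(x\cdot e_1)(q_G(x)-1)\,dx=\int_Y(v+w)\cdot e_1\ge h^d(ch^{\beta+1}-A\omega)\gtrsim h^{\beta+d+1}.
\]
By \eqref{eq:JS}, every $G\in\G_1$ therefore has $\JS(p_0,q_G)\gtrsim A^{-\gamma}\mathcal B(\ell)$. It remains to find $G\in\G_1$ with $\Phi_n(G)<\Phi_n(\id)$.

\paragraph{Step 3: a vector field that represents the noise.}
Integrate $\nabla f$ along the segment from $x$ to a uniform point of $\X$, and change variables. This gives
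\[
f(x)-\bar f=\int\nabla f(y)\cdot\Gamma(x,y)\,dy,\qquad\Gamma(x,y)=(x-y)\int_{\rho_0}^1\rho^{-d-1}d\rho,
\]
where $\rho_0\ge|x-y|/\sqrt d$ is the least $\rho$ with $x+(y-x)/\rho\in\X$. Thus $|\Gamma(x,y)|\lesssim|x-y|^{1-d}$.

Let $W_x$ be the field that belongs to $\mathcal P^d$ on each cell and has the same integrals against $\mathcal P^d$ there as $\Gamma(x,\cdot)$. For $y\in I$,
\[
|W_x(y)|\lesssim K^d\int_I|\Gamma(x,\cdot)|\lesssim(|x-y|+1/K)^{1-d}.
\]
Put $W=n^{-1}\sum_i(W_{x_i}-W_{z_i})$. Then $\nu(f)=\int\nabla f\cdot W$ for all $f\in\V$.

As $d\ge3$, we have $\int|W_x(y)|^2dx\lesssim K^{d-2}$ and $\int|W_x(y)|^4dx\lesssim K^{3d-4}$. The summands of $W$ are independent and centered, so
\[
\E|W(y)|^4\lesssim\frac{K^{2d-4}}{n^2}+\frac{K^{3d-4}}{n^3}\lesssim\omega^4 .
\]
By Markov's inequality, $\int|W|^4\lesssim\omega^4$ with probability at least $9/10$. Assume this from now on.

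By \eqref{eq:gram}, for each cell there is a unique $g_I\in\mathcal P^d$ with
\[
\frac1n\sum_i\zeta_I(z_i)\,g_I(z_i)\cdot g(z_i)=\int_IW\cdot g\qquad\text{for all }g\in\mathcal P^d .
\]
Taking $g=g_I$ and using \eqref{eq:gram} and \eqref{eq:inv}, we get $\sup_I|g_I|\lesssim\sup_I|W|$. Discard the cells on which $\sup_I|g_I|>A\omega$, and let $O$ be their union. Let $v$ be the sum of $\zeta_Ig_I$ over the remaining cells. Each discarded cell has $\sup_I|W|\gtrsim A\omega$, so by \eqref{eq:inv}
\[
\int_O|W|^2\lesssim(A\omega)^{-2}\sum_I|I|\sup_I|W|^4\lesssim(A\omega)^{-2}\int|W|^4\lesssim\omega^2/A^2 .
\]
Consequently, for all $f\in\V$,
\begin{align}\label{eq:cancel}
\nu(f)-\frac1n\sum_i\nabla f(z_i)\cdot v(z_i)=\int_O\nabla f\cdot W\le\frac{C\omega}A\|\nabla f\|_2 .
\end{align}

\paragraph{Step 4: a generator with a smaller value.}
Let $G=\id+v+w\in\G_1$, with $v$ from Step~3, and let $f\in\F(a,0)$. By Lemma~\ref{lem:bij}, $\id+v$ also maps $\X$ into $\X$. The difference between $(P_n-Q_n^G)f$ and the left side of \eqref{eq:cancel} has three parts.
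\begin{itemize}
\item The error due to $\psi$ is at most $2\|f\|_\Lip/n=o(\omega)\|\nabla f\|_2$, by \eqref{eq:grad}.
\item The averaged Taylor remainder of $f(z_i+v(z_i))$ is $O(A^2\omega^2\|\nabla^2f\|_2)$, by \eqref{eq:max} and the goodness of all tiles. By \eqref{eq:inv} this is $O(A^2\eps\,\omega\|\nabla f\|_2)=o(\omega)\|\nabla f\|_2$.
\item The spike moves at most $2nh^d$ of the points, each by at most $h^{\beta+1}$. It contributes at most $2ah^{\beta+d+1}\le2\mathcal E/A$.
\end{itemize}
For $n$ large in terms of $A$, inequality \eqref{eq:curv} now gives
\[
F_n(G,f)\le\frac{C\omega}A\|\nabla f\|_2-c\kappa\|f^\circ\|_2^2+\frac{2\mathcal E}A .
\]
By \eqref{eq:grad}, $\omega\|\nabla f\|_2\lesssim\min\{\eps\|f^\circ\|_2,a\omega\}$. Maximizing over $f$ yields $\Phi_n(G)\le C_2\mathcal E/A$, where $C_2$, like $c_3$, does not depend on $A$.

Fix $A>C_2/c_3$. By \eqref{eq:true}, $\Phi_n(G)<\Phi_n(\id)$, so every minimizer over $\G$ lies in $\G_1$. The total failure probability is at most $\frac1{10}+\frac1{10}+o(1)\le\frac14$.\qed

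\subsection{Proof of Theorem~\ref{thm:general}}

As before, assume that $n\ge n_0$ and that $\eps_\delta$ is small. Let $F_n^0\ge F_n$ be the objective without the penalty. Fix $\tD\in\DD$ and put $g_t(x)=2\tD(S_tx,t)-1$. On $[-1,1]$ we have $\sqrt{1+y}\le1+y/2-y^2/16$. Hence, for every $t$,
\[
\int\sqrt{1+g_t}\,p_0\int\sqrt{1-g_t}\,q_{G_*}
\le\exp\int\Big(\frac{g_t(p_0-q_{G_*})}2-\frac{g_t^2(p_0+q_{G_*})}{16}\Big)
\le e^{\Delta(p_0,q_{G_*})}\le e^{C\eps^2}.
\]
By independence, $\E\exp(nF_n^0(G_*,\tD)/2)\le e^{Cn\eps^2}$. Apply Markov's inequality and a union bound over the net. Passing from the net to $\DD$ changes $F_n^0$ by at most $8/n$. Thus $\Phi_n(G_*)\lesssim\eta$ with probability at least $1-\delta/2$.

Intersect this event with $\Omega_{\delta/2}$, and let $r=\|p_0-\qh\|_2$. By Lemma~\ref{lem:signal} with $b=0$, either $r\lesssim\eps_\delta$ or $\min\{r^2/(1+\lambda),\,ar^{2/\gamma}\}\lesssim\eta$. The claim follows from \eqref{eq:JS}.\qed

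\end{document}
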